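# Closed Calculi of Vector-Valued Convex Functions Are Determined by Their Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which vector-valued convex functions can be obtained from given ones by sums, convex compositions and locally uniform limits. Spaces are finite-dimensional, domains are open and convex, and cones are closed and pointed. A composition is allowed when the generalized Jacobian of the outer function is monotone along the range of the inner one. Suppose a class is closed under these operations and contains the affine functions and $t^2$. We prove that a convex function belongs to the class if and only if its Hessian does at almost every point. This classifies all such classes. It follows that the single matrix-valued function $xx^T$ on $\mathbb R^n$ generates every vector-valued convex function of $n$ variables. Functions of $n-1$ variables do not, even for one fixed four-dimensional polyhedral cone. If the outer function must be monotone in the stronger sense of recession cones, both the Hessian criterion and the universality of $xx^T$ fail.

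## 1 Introduction

Consider a function $f$ from an open convex subset $\operatorname{dom}f$ of a Euclidean space $X$ to a Euclidean space $U$, and a closed pointed convex cone $K\subset U$. The function is *$K$-convex* if

$$\lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y)\in K\qquad\forall x,y\in\operatorname{dom}f,\ \lambda\in(0,1).$$

We then call $(f,K)$ a *convex pair*. Ordinary convexity is the case $K=\mathbb R_+$.

Pennanen and Eckstein [14], whose cone is our $-K$, developed a calculus for such pairs. They defined a generalized Jacobian and showed how convexity and Jacobians pass through sums and compositions. Later work has refined these rules and their hypotheses [13, 4, 8, 18]. Disciplined convex programming [9] uses rules of this kind to build models from a library of basic functions, called atoms.

The value of a calculus depends on which functions it reaches. For real-valued functions the question is easy once limits are allowed, because every convex function is a limit of maxima of affine ones. The same fact underlies the universality of input convex networks [5]. But maxima exist only for lattice orders, and already the semidefinite order has none. We have found no earlier description of what the rules generate in that setting.

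This paper gives such a description for every library. We allow the composition $g\circ h$ when, at each $x$, the range of the adjoint Jacobian of $g$ at $h(x)$ lies in the domain of the adjoint Jacobian of $h$ at $x$. For differentiable $g$, this says that $\nabla g(h(x))$ preserves the order. The condition is a vector version of the sign-dependent rule of modeling software [19], which accepts $|x|^2$ because the square increases on the range of $|x|$. It is weaker than the recession condition of [14], and the chain rule remains valid under it.

Call a class of convex pairs a *calculus* if it contains the affine functions and $t^2$ and is closed under sums, such compositions and limits. Our main result, Theorem 4, is:

> *A convex pair belongs to a calculus if and only if, at almost every point, its Hessian, viewed as a quadratic function, belongs to that calculus.*

The theorem also identifies the families of quadratic functions that occur. Thus a global question about nonsmooth expressions of unlimited depth becomes a pointwise question about a finite-dimensional convex cone.

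It follows that $x\mapsto xx^T$, with the semidefinite order, generates all convex pairs in the same number of variables. All functions convex with respect to second-order cones, taken together, do not generate $xx^T$ on $\mathbb R^3$. There is also no analogue of Kolmogorov's superposition theorem [11], even approximately. Systems of real convex functions satisfying $f_1+f_2=f_3+f_4$ are generated by atoms of two variables, but for $f_1+f_2=f_3+f_4+f_5$ no bounded number of variables suffices.

The main difficulty is to join different Hessians at different points while every intermediate function stays convex. We do this exactly, with three layers, for $C^2$ functions on a compact convex set whose Hessians are interior to the permitted cone (Theorem 3). The proof combines an extension lemma for vector-valued jets with a way of making a quadratic function slowly lose its curvature.

Several ingredients have precedents. Extracting a polynomial from a nonlinearity by rescaling is familiar from neural network approximation [12]. Real-valued convex extension of jets is studied in [3]. Our families of quadratic functions resemble Størmer's mapping cones [16], and their grading by rank is modeled on the Schmidt number of [17]. The result on second-order cones recalls Fawzi's theorem [7], which concerns lifted descriptions of sets. Partial minimization is not among our operations, so our negative results make no claim about such descriptions.

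Section 2 collects facts about Hessians. Section 3 defines calculi and shows that conditions on the Hessian are preserved by the rules. Section 4 proves the exact representation, and Section 5 the classification. Section 6 treats particular libraries. Section 7 examines the recession condition of [14] and determines what it generates from real-valued functions.

## 2 Quadratic maps and Hessians

Ordering cones are always closed, convex and pointed. A cone is *solid* if it has interior points. The dual cone $K^+=\{u^*\mid\langle u^*,u\rangle\ge0\ \forall u\in K\}$ is solid, so in a suitable basis all components of a $K$-convex function $f$ are convex. Hence $f$ is locally Lipschitz and $\nabla f$ has locally bounded variation.

A *quadratic map* is a homogeneous polynomial map of degree two. By Alexandrov's theorem [6, Sections 6.3–6.4], for almost every $x$ there is a quadratic map $f''(x)$ with

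$$f(x+\xi)=f(x)+\nabla f(x)\xi+f''(x)[\xi]+o(|\xi|^2).$$

We call $f''(x)$ the *Hessian*. The factor $1/2$ is absorbed, so that $q''=q$ for quadratic $q$. With the same normalization, $f''$ is the density of the absolutely continuous part of the distributional Hessian. For $f$ of class $C^2$ we write

$$\Delta f(x,y)=f(x)-f(y)-\nabla f(y)(x-y)=\int_0^12(1-t)\,f''(y+t(x-y))[x-y]\,dt.\tag{1}$$

Let $\operatorname{Pos}(X,K)$ be the set of quadratic maps on $X$ with values in $K$. These are exactly the $K$-convex quadratic maps. Let $\operatorname{Sep}(X,K)$ be the set of finite sums of maps $\xi\mapsto\langle a,\xi\rangle^2k$ with $k\in K$. Its members are called *separable*.

The cone $\operatorname{Pos}(X,K)$ is closed and pointed. Consequently, if a closed subset of it is invariant under positive scaling, the finite sums of members of that subset also form a closed set. In particular, $\operatorname{Sep}(X,K)$ is closed.

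When $K$ is solid, we fix $e\in\operatorname{int}K$ and put

$$\iota(\xi)=|\xi|^2e,\qquad \|u\|=\min\{\lambda\mid\lambda e\pm u\in K\},\qquad\|q\|=\max_{|\xi|=1}\|q(\xi)\|.$$

Write $e=\sum k_i$ with $(k_i)$ a basis of $U$ contained in $K$. A quadratic map near $\iota$ has positive definite components in this basis. Thus $\iota\in\operatorname{int}\operatorname{Sep}(X,K)$ for every choice of $e$, and there is $\kappa>1$ such that

$$\kappa\iota+p\in\operatorname{int}\operatorname{Sep}(X,K)\qquad\text{whenever }\|p\|\le1.\tag{2}$$

**Lemma 1** *Let $Q$ be a closed convex cone with $\operatorname{Sep}(X,K)\subset Q\subset\operatorname{Pos}(X,K)$, and let $f$ be $K$-convex. Then $f''(x)\in Q$ almost everywhere if and only if $\int\varphi''(x)f(x)\,dx\in Q$ for every smooth $\varphi\ge0$ with compact support in $\operatorname{dom}f$.*

**Proof.** Let $\mu$ be the distributional Hessian of $f$. The second condition says that $d\mu/d|\mu|\in Q$ holds $|\mu|$-almost everywhere. It therefore suffices to show that this is automatic on the singular part of $\mu$.

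Alberti's theorem [1] states that the singular part of the derivative of a map of bounded variation has a density of rank one. Applied to $\nabla f$, it gives a density with entries $a^\alpha_i\nu_j$. Symmetry in $i,j$ forces $a_i^\alpha=k^\alpha\nu_i$. The density is thus of the form $\langle\nu,\cdot\rangle^2k$, and $k\in K$ because $f$ is $K$-convex. □

It follows that the condition "$f''\in Q$ almost everywhere" passes to locally uniform limits. It also holds everywhere for the mollifications $f_\varepsilon$ of $f$ by nonnegative smooth kernels.

## 3 Calculi of convex pairs

By [14, Theorems 7 and 8], the adjoint of the generalized Jacobian of a convex pair has domain $K^+$ and is given by

$$\mathrm D_K^*f(x)u^*=\partial\langle u^*,f\rangle(x).\tag{3}$$

Let $(h,K_U)$ and $(g,K_V)$ be convex pairs with $h(\operatorname{dom}h)\subset\operatorname{dom}g\subset U$. We call their composition *admissible* if

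$$\operatorname{ran}\mathrm D^*_{K_V}g(h(x))\subset K_U^+\qquad\forall x\in\operatorname{dom}h.\tag{4}$$

Where $g$ is differentiable, this means $\nabla g(h(x))K_U\subset K_V$. In our signs, the hypothesis of [14, Theorem 4] is the *recession condition*

$$u-k\in\operatorname{dom}g\quad\text{and}\quad g(u)-g(u-k)\in K_V\qquad\forall u\in\operatorname{dom}g,\ k\in K_U.\tag{5}$$

By (3) and the subgradient inequality, (5) implies (4).

**Theorem 1** *An admissible composition $g\circ h$ is $K_V$-convex, and*
$$\mathrm D^*_{K_V}(g\circ h)(x)=\mathrm D^*_{K_U}h(x)\,\mathrm D^*_{K_V}g(h(x)).$$

**Proof.** Fix $v^*\in K_V^+$ and let $\gamma=\langle v^*,g\rangle$. Let $\tilde\gamma$ be the supremum of the affine functions that support $\gamma$ at points of the range of $h$. Then $\tilde\gamma\le\gamma$, and the two functions have the same values and subdifferentials on that range. By (4), $\tilde\gamma$ satisfies the recession condition, and $h$ maps into the interior of its domain. Theorems 4 and 11 of [14] now show that $\gamma\circ h=\tilde\gamma\circ h$ is convex, with subdifferential $\mathrm D^*_{K_U}h(x)\partial\gamma(h(x))$. □

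We say that $(f,K)$ is a *limit* of members of a class if, on every compact $C\subset\operatorname{dom}f$, it can be uniformly approximated by members $(\tilde f,K)$ with $C\subset\operatorname{dom}\tilde f$.

A *calculus* is a class $\mathcal C$ of convex pairs, in all dimensions, such that:

(a) $\mathcal C$ contains $(t\mapsto t^2,\mathbb R_+)$ and every convex pair whose function is affine;

(b) if $(f_1,K),(f_2,K)\in\mathcal C$ and their domains meet, then $(f_1+f_2,K)\in\mathcal C$ on the intersection;

(c) $\mathcal C$ is closed under admissible compositions;

(d) $\mathcal C$ is closed under limits.

These rules permit restrictions of the domain and affine changes of variables. They also permit passing from $(f,K)$ to $(Bf,K')$ when $B$ is linear and $BK\subset K'$, and forming $((f_1,f_2),K_1\times K_2)$. A *library* is any collection of convex pairs, and it *generates* the smallest calculus containing it.

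**Lemma 2** *Every calculus contains $(f,\mathbb R_+)$ for every real-valued convex $f$ on an open convex set.*

**Proof.** Repeated squaring is admissible, so the calculus contains $e^t=\lim(1+2^{-k}t)^{2^k}$. Let $\ell_1,\dots,\ell_N$ be affine, and consider $\psi=\log\sum e^{\ell_i}$ on a bounded open convex set. Choose a constant $t_0\le\inf\psi$ and $\varepsilon>0$ with $\varepsilon e^{\sup\psi-t_0}\le1$. The function

$$T(x,t)=t+\varepsilon\Big(\sum_ie^{\ell_i(x)-t}-1\Big)$$

is in the calculus and is nondecreasing in $t\ge t_0$. Hence the compositions $t_{k+1}(x)=T(x,t_k(x))$ are admissible, with inner cone $\{0\}\times\mathbb R_+$. They increase to $\psi$, locally uniformly. By scaling we obtain $\max_i\ell_i$, and then every convex function as a limit. □

A *Hessian system* $\mathcal Q$ assigns to each $X$ and each $K\subset U$ a closed convex cone $\mathcal Q(X,K)$ such that

$$\operatorname{Sep}(X,K)\subset\mathcal Q(X,K)\subset\operatorname{Pos}(X,K).$$

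We further require that $B\circ q\circ A\in\mathcal Q(X',K')$ whenever $q\in\mathcal Q(X,K)$, the maps $A:X'\to X$ and $B$ are linear, and $BK\subset K'$. Let $\mathcal C(\mathcal Q)$ be the class of convex pairs with $f''(x)\in\mathcal Q(X,K)$ almost everywhere.

**Theorem 2** *For every Hessian system $\mathcal Q$, the class $\mathcal C(\mathcal Q)$ is a calculus.*

**Proof.** Properties (a) and (b) are clear, and (d) follows from Lemma 1. For (c), let $g\circ h$ be an admissible composition of members of $\mathcal C(\mathcal Q)$. Fix a smooth $\varphi\ge0$ with compact support $S\subset\operatorname{dom}h$. The functions $F_\varepsilon=g_\varepsilon\circ h_\varepsilon$ converge to $g\circ h$ uniformly on $S$, and

$$F_\varepsilon''(x)=g_\varepsilon''(h_\varepsilon(x))\circ\nabla h_\varepsilon(x)+B_\varepsilon(x)\circ h_\varepsilon''(x),\qquad B_\varepsilon(x)=\nabla g_\varepsilon(h_\varepsilon(x)).$$

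The first term lies in $\mathcal Q(X,K_V)$.

The maps $B_\varepsilon(x)$ are uniformly bounded on $S$. Suppose $x_\varepsilon\to x$ and $B_\varepsilon(x_\varepsilon)\to B$ along a sequence $\varepsilon\to0$. Passing to the limit in the gradient inequality gives

$$B^*v^*\in\partial\langle v^*,g\rangle(h(x))\subset K_U^+\qquad\forall v^*\in K_V^+,$$

so $BK_U\subset K_V$. Hence the distance from $B_\varepsilon(x)$ to the set $\{B\mid BK_U\subset K_V\}$ tends to zero uniformly on $S$.

The integrals $\int\varphi|h''_\varepsilon|$ are bounded, since the distributional Hessian of $h$ is a Radon measure. Therefore the distance from $\int\varphi F_\varepsilon''=\int\varphi''F_\varepsilon$ to $\mathcal Q(X,K_V)$ tends to zero. Lemma 1 completes the proof. □

## 4 Exact representation of smooth functions

In this section $\mathcal Q$ is a Hessian system, $K\subset U$ is solid, and $C\subset X$ is a compact convex set with interior points. A convex pair $(E,K')$, on any space $Y$ and with any ordering cone, is *elementary* if

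$$E=A+q+\sum_ag_ak_a.$$

Here $A$ is affine, $q\in\mathcal Q(Y,K')$, the sum is finite, $k_a\in K'$, and the $g_a$ are real-valued convex functions.

A function $R:C\times C\to U$ is a *strictly separable kernel* if:

- $R(x,y)\in\operatorname{int}K$ for $x\ne y$;
- $R(x,y)=\rho(x,y)[x-y]$ for a continuous family $\rho$ of quadratic maps with $\rho(y,y)\in\operatorname{int}\operatorname{Sep}(X,K)$.

Separability is required only on the diagonal.

**Lemma 3** *Let $\Phi:C\to W$ and $F:C\to U$ be continuous, and let $L(y):W\to U$ be linear and continuous in $y\in C$. Suppose*
$$R(x,y)=F(x)-F(y)-L(y)(\Phi(x)-\Phi(y))$$
*is a strictly separable kernel. Then there are a polynomial map $H:X\to\mathbb R^N$, finitely many $k_a\in K$, and convex functions $g_a:W\times\mathbb R^N\to\mathbb R$ with the following property. For each $y\in C$, the function $g=\sum g_ak_a$ is differentiable at $Z(y)=(\Phi(y),H(y))$, and*
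$$g(Z(y))=F(y),\qquad\nabla g(Z(y))=(L(y),0).$$

**Proof.** Near the diagonal, $\rho$ takes values in $\operatorname{int}\operatorname{Sep}(X,K)$. Off the diagonal, so does the family $\xi\mapsto|\xi|^2R(x,y)/|x-y|^2$, which also represents $R$. Joining the two by a continuous cutoff, we may assume that $\rho\in\operatorname{int}\operatorname{Sep}(X,K)$ on all of $C\times C$.

By compactness, the range of $\rho$ lies in the interior of a cone generated by finitely many maps $\beta_ak_a$, where $k_a\in K$ and the $\beta_a$ are nonnegative quadratic forms. After a small perturbation, the $\beta_a$ are positive definite. An interior point of this cone is a combination of all the generators with positive coefficients. Such coefficients can be chosen continuously near any given point, and then globally by a partition of unity. Thus

$$\rho(x,y)=\sum_ac_a(x,y)\beta_ak_a,\qquad c_a\text{ continuous and positive}.$$

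The $k_a$ span $U$, so there are linear functionals $\sigma_a$ with $\sum_a\sigma_a(u)k_a=u$. The quadratic forms $\sigma_a\circ\rho-c_a\beta_a$ define a continuous map from $C\times C$ into the linear space of families $(\nu_a)$ with $\sum\nu_ak_a=0$. Approximate it uniformly by a polynomial map into that space. This gives forms $\nu_a(x,y)$, polynomial in $(x,y)$, such that

$$\sum_a\nu_a(x,y)k_a=0,\qquad\sigma_a\circ\rho(x,y)-\nu_a(x,y)\text{ is positive definite on }C\times C.\tag{6}$$

Let $H(x)$ list the nonconstant monomials up to a sufficiently high degree. The polynomial $\nu_a(x,y)[x-y]$ vanishes at $x=y$, so it equals $\langle M_a(y),H(x)-H(y)\rangle$ with $M_a$ polynomial. By (6) and the linear independence of the monomials,

$$\sum_a\langle M_a(y),z\rangle k_a=0\qquad\forall z\in\mathbb R^N.\tag{7}$$

Define affine functions and their maxima by

$$\ell_{a,y}(\omega,z)=\sigma_a\big(F(y)+L(y)(\omega-\Phi(y))\big)+\langle M_a(y),z-H(y)\rangle,\qquad g_a=\max_{y\in C}\ell_{a,y}.$$

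For $x,y\in C$,

$$\sigma_a(F(x))-\ell_{a,y}(Z(x))=\big(\sigma_a\circ\rho(x,y)-\nu_a(x,y)\big)[x-y].$$

By (6), the maximum defining $g_a(Z(x))$ is attained only at $y=x$. Hence $g_a(Z(x))=\sigma_a(F(x))$, and $g_a$ is differentiable there with gradient $\nabla\ell_{a,x}$. Multiply by $k_a$, sum over $a$, and use (7). □

**Lemma 4** *Let $f$, $h$ and $w$ be $C^2$ near $C$, with values in $U$, $V$ and $W$, and let $h$ be $K'$-convex. Let $q\in\mathcal Q(W,K)$, and let $B(y):V\to U$ be linear and continuous in $y$, with $B(y)K'\subset K$. Suppose*
$$R(x,y)=\Delta f(x,y)-B(y)\Delta h(x,y)-q(w(x)-w(y))$$
*is a strictly separable kernel. Then*
$$f(x)=E(x,h(x),b(x))\qquad\forall x\in\operatorname{int}C,$$
*where $(E,K)$ is elementary and everywhere defined, and $b$ has real-valued convex components. Moreover, $E$ is differentiable at these points, and the composition is admissible for the inner cone $\{0\}\times K'\times\mathbb R_+^m$.*

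**Proof.** Apply Lemma 3 with $\Phi(x)=(x,h(x),w(x))$, $F=f-q\circ w$ and

$$L(y)(\xi,v,\omega)=\big(\nabla f(y)-B(y)\nabla h(y)\big)\xi+B(y)v-\nabla q(w(y))\omega.$$

The kernel of these data is $R$. Put $G(x,v,\omega,z)=g(x,v,\omega,z)+q(\omega)$. At $(y,h(y),w(y),H(y))$, the function $G$ has value $f(y)$. Its derivative there is $B(y)$ in $v$ and zero in $(\omega,z)$.

Since $(w,H)$ is $C^2$ near $C$, it equals $b_1-b_2$ on $C$ for maps $b_1,b_2$ with convex components. Take $b=(b_1,b_2)$ and $E(x,v,s_1,s_2)=G(x,v,s_1-s_2)$. Along the range of the inner function, $\nabla E$ sends $(0,v,s_1,s_2)$ to $B(y)v$. This proves admissibility. □

The next lemma builds a function whose Hessian is close to $q$ at the origin and fades at infinity. It uses no quadratic map other than $q$.

**Lemma 5** *Given $M,\delta>0$, there is $\eta\in(0,1/8]$ with the following property. For every $q\in\mathcal Q(X,K)$ with $\|q\|\le M$, the function*
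$$P(x)=\tau(x)\big(q(x)+\delta\iota(x)\big),\qquad\tau(x)=(1+|x|^2)^{-2\eta},$$
*satisfies $\|P''(x)-\tau(x)q\|\le2\delta$ on $X$. On every bounded open convex set, $P$ is an admissible composition $E(x,b(x))$ as in Lemma 4. In particular, $P$ is $K$-convex.*

**Proof.** Put $s(x)=(1+|x|^2)^{1/2}$ and $\bar q=q+\delta\iota$. Since $|\nabla\tau|=O(\eta/s)$ and $|\nabla^2\tau|=O(\eta/s^2)$, we have $P''=\tau\bar q+O(\eta(M+\delta))$ uniformly. This gives the first assertion for small $\eta$.

Let $\theta=s^{-2\eta}$ and $w(x)=\theta(x)x$, so that $P=\bar q\circ w$. We claim that

$$|w(y)|\,|\Delta w(x,y)|\le c\,\eta\,|w(x)-w(y)|^2\qquad\forall x,y\in X,\tag{8}$$

with $c$ independent of $\eta\le1/8$. Let $a$ and $m$ be the smaller and the larger of $s(x)$ and $s(y)$. The matrix

$$\nabla w(x)=\theta(x)\big(I-2\eta\,xx^T/s(x)^2\big)$$

is symmetric and at least $\frac34\theta(x)I$. Since $s\le m$ on the segment $[x,y]$,

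$$|w(x)-w(y)|\ge\tfrac34m^{-2\eta}|x-y|.\tag{9}$$

Suppose first that $|x-y|\le s(y)/2$. Then $s$ is comparable to $m$ on the segment. The bounds $|w|\le s^{1-2\eta}$ and $|\nabla^2w|=O(\eta s^{-1-2\eta})$, together with (9), give (8).

Otherwise $m\le3|x-y|$, and we use the identity

$$\Delta w(x,y)=(\theta(x)-\theta(y))x+2\eta\,\theta(y)\frac{\langle y,x-y\rangle}{s(y)^2}\,y.$$

We have $|\theta(x)-\theta(y)|\le2\eta a^{-2\eta}\log(m/a)$ and $|w(y)||x|\le a^{1-2\eta}m$. Therefore

$$|w(y)||\Delta w(x,y)|\le2\eta\,m^{2-4\eta}(a/m)^{1-4\eta}\log(m/a)+4\eta\,m^{2-4\eta}\le6\eta\,m^{2-4\eta}.$$

With (9), this proves (8) in the second case too.

Now consider

$$R(x,y)=\Delta P(x,y)-q(w(x)-w(y))=\delta\iota(w(x)-w(y))+\nabla\bar q(w(y))\Delta w(x,y).$$

By (8), for small $\eta$ the last term has norm at most $(\delta/\kappa)|w(x)-w(y)|^2$. Thus $R(x,y)\in\operatorname{int}K$ for $x\ne y$.

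Taylor's formula gives $R(x,y)=\rho(x,y)[x-y]$ with $\rho$ continuous. Letting $x\to y$ in the preceding estimate gives $\rho(y,y)=(\delta\iota+p)\circ\nabla w(y)$ with $\|p\|\le\delta/\kappa$. This lies in $\operatorname{int}\operatorname{Sep}(X,K)$, by (2) and the invertibility of $\nabla w(y)$. So $R$ is a strictly separable kernel on every closed ball, and Lemma 4 applies with $h$ omitted. □

**Theorem 3** *Let $K$ be solid, and let $C$ be a compact convex set with interior points. Suppose $f$ is $C^2$ near $C$ and $f''(x)\in\operatorname{int}\mathcal Q(X,K)$ for all $x\in C$. Then*
$$f=E_3\circ(E_2\circ E_1)\qquad\text{on }\operatorname{int}C,$$
*where the $E_i$ are elementary and both compositions are admissible.*

**Proof.** Choose $\lambda>0$ such that $q_x=f''(x)-\lambda\iota\in\mathcal Q(X,K)$ for all $x\in C$. Apply Lemma 5 with $M>\max\|q_x\|$ and $\delta=\lambda/(4\kappa)$. For $z\in C$ and $r>0$, let $P$ be the function it assigns to $q_z$, and put

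$$P_z(x)=r^2P((x-z)/r),\qquad\tau_z(x)=\tau((x-z)/r).$$

The map $x\mapsto q_x$ is uniformly continuous and $\tau$ vanishes at infinity. We can therefore fix $r$ so small that $\tau_z(x)\|q_x-q_z\|\le\delta$ for all $x,z\in C$. Then

$$(f-P_z)''(x)=\lambda\iota+(1-\tau_z(x))q_x+p_{x,z},\qquad\|p_{x,z}\|\le3\delta.\tag{10}$$

For every $x\in C$, the map (10) sends nonzero vectors into $\operatorname{int}K$. For $x$ in a neighborhood $O_z$ of $z$, we also have $(1-\tau_z(x))M\le\delta$. There (10) lies in $\operatorname{int}\operatorname{Sep}(X,K)$, by (2).

Cover $C$ by $O_{z_1},\dots,O_{z_N}$ and choose a subordinate continuous partition of unity $(\chi_j)$. Let

$$h=(P_{z_1},\dots,P_{z_N}),\qquad K'=K^N,\qquad B(y)(u_1,\dots,u_N)=\sum_j\chi_j(y)u_j.$$

By (1) and the two properties of (10),

$$\Delta f(x,y)-B(y)\Delta h(x,y)=\sum_j\chi_j(y)\,\Delta(f-P_{z_j})(x,y)$$

is a strictly separable kernel. Lemma 4, with $w$ omitted, gives $f(x)=E_3(x,h(x),b(x))$.

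By Lemma 5 and rescaling, $P_{z_j}(x)=E^j(x,b^j(x))$ on $\operatorname{int}C$. It remains to set

$$E_1(x)=(x,b^1(x),\dots,b^N(x),b(x)),$$
$$E_2(x,s^1,\dots,s^N,s)=(x,E^1(x,s^1),\dots,E^N(x,s^N),s).$$

With the corresponding product cones, these are elementary and their composition is admissible. □

## 5 Classification of calculi

**Theorem 4** *The map $\mathcal Q\mapsto\mathcal C(\mathcal Q)$ is a bijection from Hessian systems onto calculi. Its inverse assigns to a calculus its quadratic members. In particular, a convex pair $(f,K)$ belongs to a calculus $\mathcal C$ if and only if $(f''(x),K)\in\mathcal C$ for almost every $x$.*

**Proof.** By Theorem 2, $\mathcal C(\mathcal Q)$ is a calculus, and its quadratic members are those of $\mathcal Q$. Conversely, let $\mathcal C$ be a calculus. By (a)–(d), its everywhere defined quadratic members form a Hessian system $\mathcal Q$. We must show that $\mathcal C=\mathcal C(\mathcal Q)$.

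Let $(f,K)\in\mathcal C$ have a second-order expansion at $x$. The functions

$$\xi\mapsto r^{-2}\big(f(x+r\xi)-f(x)-r\nabla f(x)\xi\big)$$

belong to $\mathcal C$ and converge to $f''(x)$ uniformly on compact sets as $r\downarrow0$. Hence $f''(x)\in\mathcal Q(X,K)$.

Now let $(f,K)\in\mathcal C(\mathcal Q)$. The component of $f$ orthogonal to $K-K$ is affine, so we may assume that $K$ is solid and nonzero. Let $C\subset\operatorname{dom}f$ be compact and convex, with interior points. By Lemma 1, for small $\varepsilon$ the Hessians of $f_\varepsilon+\varepsilon\iota$ on $C$ lie in $\operatorname{int}\mathcal Q(X,K)$. By Lemma 2, all elementary pairs belong to $\mathcal C$. Theorem 3 therefore shows that the restriction of $f_\varepsilon+\varepsilon\iota$ to $\operatorname{int}C$ belongs to $\mathcal C$. Let $\varepsilon\downarrow0$ and let $C$ exhaust $\operatorname{dom}f$. □

Membership in a calculus is thus a local property, although none of the rules (a)–(d) joins functions defined on different sets.

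**Corollary 1** *A library $\mathcal L$ generates $(f,K)$ if and only if, almost everywhere, $f''(x)$ lies in the closed convex cone generated by $\operatorname{Sep}(X,K)$ and the maps*
$$B\circ g''(u)\circ A.\tag{11}$$
*Here $(g,K')\in\mathcal L$, the Hessian $g''(u)$ exists, $A$ and $B$ are linear, and $BK'\subset K$.*

**Proof.** These cones form a Hessian system whose calculus contains $\mathcal L$. By the rescaling argument above, every calculus containing $\mathcal L$ contains these cones. Apply Theorem 4. □

Let $\mathbb S^n_+$ denote the cone of positive semidefinite $n\times n$ matrices.

**Corollary 2** *The single pair $(xx^T,\mathbb S^n_+)$ generates every convex pair in $n$ variables. For $n\ge2$, a library generates every convex pair in $n$ variables if and only if $xx^T$ is a limit of individual maps of the form (11), with $K=\mathbb S^n_+$.*

**Proof.** Every $q\in\operatorname{Pos}(\mathbb R^n,K)$ has the form $q(x)=B(xx^T)$ with $B$ linear and $B\mathbb S^n_+\subset K$. This proves the first assertion and the sufficiency in the second.

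For necessity, Corollary 1 and the closedness remark of Section 2 write $xx^T$ as a finite sum. Each term $p$ is either a limit of maps (11) or a map $\langle a,\cdot\rangle^2k$. Since $0\preceq p(x)\preceq xx^T$, we have $p(x)=c(x)xx^T$. Thus $x_2^2p_{11}(x)=x_1^2p_{22}(x)$, which forces $c$ to be constant. A nonzero multiple of $xx^T$ is not of the form $\langle a,\cdot\rangle^2k$, so it is a limit of maps (11). □

**Remark.** Suppose $f$ is $C^2$ near a compact convex set in $\mathbb R^n$, with $f''(x)[\xi]\in\operatorname{int}K$ for $\xi\ne0$. The proof of Theorem 3 then expresses $f$ on the interior of that set through $xx^T$ and real-valued convex functions, without any limit.

## 6 Application to libraries of atoms

We begin with the *second-order cones* $\{(t,v)\mid|v|\le t\}$.

**Corollary 3** *The library of all functions convex with respect to second-order cones, in all dimensions, generates every convex pair in two variables. It does not generate $(xx^T,\mathbb S^3_+)$.*

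**Proof.** The cone $\mathbb S^2_+$ is linearly isomorphic to a second-order cone, so the first assertion follows from Corollary 2.

If the second assertion failed, Corollary 2 would give second-order cones $L_j$ and linear maps $T_j,B_j$ with

$$T_j\mathbb S^3_+\subset L_j,\qquad B_jL_j\subset\mathbb S^3_+,\qquad B_jT_j\to I.$$

For large $j$, the range of $T_j$ is six-dimensional and spanned by elements of $L_j$, and $B_j$ is injective on it. Then $B_j(L_j\cap\operatorname{ran}T_j)$ is a cone over an ellipsoid, lying between $B_jT_j\mathbb S^3_+$ and $\mathbb S^3_+$. The trace-one section of $\mathbb S^3_+$ is therefore a limit of ellipsoids, and hence an ellipsoid. But its relative boundary contains segments. □

Next, let $\mathcal C_r$ be the calculus generated by all convex pairs in at most $r$ variables, where $r\ge1$. The cones and range dimensions of these atoms are unrestricted. Say that a quadratic map has *rank at most $r$* if it factors through a linear map of rank at most $r$. By Corollary 1 and the closedness remark of Section 2, $(f,K)\in\mathcal C_r$ if and only if almost every Hessian of $f$ is a finite sum of members of $\operatorname{Pos}(X,K)$ of rank at most $r$.

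**Theorem 5**

*(i) For fixed $n\ge2$, the class $\mathcal C_1$ contains all $K$-convex functions of $n$ variables if and only if $K$ is generated by linearly independent vectors.*

*(ii) For $K=\{u\in\mathbb R^4_+\mid u_1+u_2=u_3+u_4\}$, the class $\mathcal C_2$ contains all $K$-convex functions, in any number of variables.*

*(iii) For $K=\{u\in\mathbb R^5_+\mid u_1+u_2=u_3+u_4+u_5\}$ and every $n\ge2$, some $K$-convex function on $\mathbb R^n$ is not in $\mathcal C_{n-1}$.*

**Proof.** (i) We may assume that $K$ is solid. Then $\operatorname{Sep}(\mathbb R^n,K)$ and $\operatorname{Pos}(\mathbb R^n,K)$ are the minimal and maximal tensor products of $\mathbb S^n_+$ and $K$. By [2, Theorem A], these products of two solid pointed cones coincide exactly when one of the cones is generated by a basis. The cone $\mathbb S^n_+$ is not.

(ii) It suffices to treat a map $q$ on an extreme ray of $\operatorname{Pos}(X,K)$. Let $A_1,\dots,A_4$ be the matrices of its components. After factoring out their common kernel and changing coordinates, $A_1+A_2=A_3+A_4=I$.

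If $A_1$ had an eigenvector $v$ with eigenvalue in $(0,1)$, the perturbations $\pm\varepsilon(vv^T,-vv^T,0,0)$ would contradict extremality. So $A_1$ is an orthogonal projection, and likewise $A_3$. Two orthogonal projections split the space into mutually orthogonal common invariant subspaces of dimension at most two [10]. This writes $q$ as a sum of $K$-valued maps of rank at most two.

(iii) Let $R_1$ and $R_2$ be the permutation matrices of $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots$, with unpaired indices fixed. Let $e_1,\dots,e_n$ be the standard basis. The orthogonal projections

$$\Pi_{1}=\tfrac12(I+R_1),\quad\Pi_2=\tfrac12(I-R_1),\quad\Pi_3=e_1e_1^T,\quad\Pi_4=\tfrac12(I+R_2)-\Pi_3,\quad\Pi_5=\tfrac12(I-R_2)$$

satisfy $\Pi_1+\Pi_2=I=\Pi_3+\Pi_4+\Pi_5$. Hence $q(x)=(|\Pi_ix|^2)_{i=1}^5$ is $K$-convex.

Suppose $p$ and $q-p$ lie in $\operatorname{Pos}(\mathbb R^n,K)$, and let $A_i$ be the matrices of $p$. Then $0\preceq A_i\preceq\Pi_i$. So the matrix $S=A_1+A_2=A_3+A_4+A_5$ satisfies $S\Pi_i=\Pi_iS=A_i$ for every $i$. It follows that $Se_1=ce_1$ for some $c$, and that $S$ commutes with $R_1$ and $R_2$. Applying $R_1$ and $R_2$ alternately to $e_1$ produces every $e_j$. Thus $S=cI$ and $p=cq$.

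Since $q$ vanishes only at the origin, it cannot be a sum of $K$-valued maps of rank less than $n$. □

In particular, no finite library generates all $K$-convex functions for the cone in (iii).

As a last example, we compute an exact threshold by the averaging method of [17]. For $n\ge2$, $1\le r\le n$ and $t\ge0$,

$$\big(xx^T+t|x|^2I,\ \mathbb S^n_+\big)\in\mathcal C_r\iff t\ge\frac{n-r}{(r+1)n-2}.\tag{12}$$

To prove this, let $\gamma$ be a standard Gaussian vector. For $p\in\operatorname{Pos}(\mathbb R^n,\mathbb S^n_+)$, put $\alpha(p)=\mathbb E\operatorname{tr}p(\gamma)$ and $\beta(p)=\mathbb E\,\gamma^Tp(\gamma)\gamma$. If $p=p\circ\Pi$ for an orthogonal projection $\Pi$ of rank $r$, then independence and homogeneity give

$$\beta(p)\le\mathbb E\big[|\Pi\gamma|^2\operatorname{tr}(\Pi p(\gamma))\big]+\mathbb E\operatorname{tr}((I-\Pi)p(\gamma))\le(r+2)\alpha(p).$$

For the map in (12), $\alpha=n(1+tn)$ and $\beta=(1+t)n(n+2)$. This proves necessity.

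Equality holds for $p(x)=(\Pi x)(\Pi x)^T$. The average of these maps over all $\Pi$ of rank $r$ is orthogonally equivariant, so it has the form $a\,xx^T+b|x|^2I$. The relations $\beta=(r+2)\alpha>0$ show that $a>0$ and that $b/a$ is the threshold in (12). Larger values of $t$ follow by adding a separable map.

## 7 The recession condition

The proof of Theorem 1 shows that a real-valued outer function satisfying (4) can be replaced by one satisfying (5). For vector-valued functions the two conditions lead to different classes. Call $(f,K)$ *split* if

$$f=A+\sum_ag_ak_a,$$

where the sum is finite, $A$ is affine, $k_a\in K\setminus\{0\}$, and the $g_a$ are real-valued and convex.

**Theorem 6** *Starting from affine and real-valued convex functions, the operations of addition, composition under (5) and passage to limits generate exactly the limits of split pairs.*

**Proof.** Only closure under composition needs proof. First let $h=A+\sum_jh_jl_j$ and $g=A'+\sum_ag_ak_a$ be split, and assume (5). The limits

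$$c_{aj}=\lim_{t\to\infty}t^{-1}\big(g_a(u)-g_a(u-tl_j)\big)\in[-\infty,\infty)$$

do not depend on $u$ [15, Theorem 8.5]. Applying a functional in $\operatorname{int}K_V^+$ to $t^{-1}(g(u)-g(u-tl_j))\in K_V$ shows that they are finite. Hence these vectors converge to some $k_j'\in K_V$.

The function $g_a(A(x)+\sum_jt_jl_j)-\sum_jc_{aj}t_j$ is convex in $(x,t)$ and nondecreasing in each $t_j$. Its domain is stable under decreasing the $t_j$. So $\tilde g_a=g_a\circ h-\sum_jc_{aj}h_j$ is convex, and

$$g\circ h=A'\circ A+\sum_a\tilde g_ak_a+\sum_jh_jk'_j$$

is split.

To handle limits, we normalize the representation of a split pair $(f,K)$. Fix $u^*\in\operatorname{int}K^+$ and $x_0\in\operatorname{dom}f$, and arrange that $\langle u^*,k_a\rangle=1$ and $g_a\ge g_a(x_0)=0$. Then $\sum g_a$ equals $\langle u^*,f\rangle$ minus a supporting affine function at $x_0$. It is therefore locally bounded in terms of local bounds on $f$. This has two consequences.

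- If $K$ is polyhedral, limits of split pairs are split. Indeed, we may use a fixed finite set of generators $k_a$ and extract convergent subsequences of the $g_a$ [15, Theorem 10.9].
- If $f$ is split for every pointed polyhedral $K'\supset K$, then $(f,K)$ is a limit of split pairs. Indeed, choose $K'$ with its section $\{\langle u^*,\cdot\rangle=1\}$ close to that of $K$, and move the generators into $K$.

Now let $g$ and $h$ be limits of split pairs, assume (5), and let $K'\supset K_V$ be pointed and polyhedral. Then $(g,K')$ is split. Approximating $h$ by split pairs shows that $(g\circ h,K')$ is a limit of split pairs, and so is split. The second consequence finishes the proof. □

This class is not determined by Hessians. Take the cone of Theorem 5(iii) and

$$f(x)=\big(2\max\{0,x_1,x_2\},\ 2\max\{0,-x_1,-x_2\},\ |x_1|,\ |x_2|,\ |x_1-x_2|\big).$$

The relation among the components is the classical decomposition of a hexagon both into two triangles and into three segments. Since $f''=0$ almost everywhere, $f$ belongs to every calculus.

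If $f$ were a limit of split pairs, it would be split, because the cone is polyhedral. Then, up to an affine function, $f=\sum g_{ij}(e_i+e_j)$ with $i\in\{1,2\}$ and $j\in\{3,4,5\}$. For $j\ge3$ the function $f_j$ is affine on two half-planes, so each $g_{ij}$ is a multiple of $f_j$ plus an affine function. This would make $f_1(x)-f_1(-x)$ linear, which it is not.

Nor does $xx^T$ remain universal under (5).

**Theorem 7** *Start from the affine functions, the real-valued convex functions and all quadratic convex pairs. Some smooth $\mathbb S^2_+$-convex function on $\mathbb R^2$ cannot be obtained from these by addition, composition under (5) and passage to limits.*

**Proof.** Call a smooth pair $(f,K)$ *quadratically supported* if for each $y\in\operatorname{dom}f$ there is $q\in\operatorname{Pos}(X,K)$ with

$$f''(y)-q\in\operatorname{Sep}(X,K),\qquad\Delta f(x,y)-q(x-y)\in K\quad\forall x\in\operatorname{dom}f.$$

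This property is preserved by restrictions, translations and positive linear combinations. Since $q$ is bounded in terms of $f''(y)$, it is also preserved by $C^2$ convergence on compact sets. Let $\mathcal R$ be the class of limits of such pairs. It follows that mollifications of members of $\mathcal R$ are quadratically supported. The class $\mathcal R$ contains the starting functions and is closed under sums and limits.

For compositions under (5), mollification reduces us to quadratically supported $g$ and $h$. Let $q_h$ and $q_g$ be their quadratic maps at $y$ and $u=h(y)$. For $l\in K_U$, condition (5) gives

$$t\nabla g(u)l-t^2q_g(l)\in K_V\qquad\forall t>0,$$

so $q_g(l)=0$. A nonnegative quadratic form is invariant under translation by its zeros, so $q_g(\cdot+l)=q_g$. Taking $l=\Delta h(x,y)$ gives $q_g(h(x)-u)=q_g(\nabla h(y)(x-y))$. Moreover,

$$\Delta(g\circ h)(x,y)=\Delta g(h(x),u)+\nabla g(u)\Delta h(x,y).$$

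Hence $q_g\circ\nabla h(y)+\nabla g(u)\circ q_h$ has the two required properties for $g\circ h$. Thus $\mathcal R$ is closed under these compositions.

Finally, take $P$ from Lemma 5 with $q(x)=xx^T$ on $\mathbb R^2$, $e=I$ and $\delta=1/4$. Its mollifications are $o(|x|^2)$ at infinity, so their only possible supporting quadratic map is zero. If $P$ were in $\mathcal R$, all its Hessians would therefore be separable. But $P''(0)[\xi]=\xi\xi^T+\frac14|\xi|^2I$ is not separable, since the threshold in (12) is $1/2$ for $r=1$. □

Between (4) and (5) lies the requirement that $g$ be monotone on the convex hull of the range of $h$. We do not know whether Theorem 4 holds for that rule. We have also not estimated the number of terms needed for a given accuracy, or studied behavior at the boundary of the domain.
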